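# Near-Constant Strong Violation without Randomization: Online CMDPs over Arbitrary Policy Classes at Almost Every Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong regret and strong violation prevent errors from cancelling across the episodes of a Constrained Markov Decision Process (CMDP). They still allow cancellation across a coin flip, and existing guarantees of near-constant strong violation use this by mixing an uncertain policy with a strictly safe one. We study what is possible when every executed policy must be deterministic, or must belong to any other prescribed class. At worst-case thresholds, sublinear regret then forces $\Omega(\sqrt T)$ violation, and no uniform last-iterate rate exists. Such thresholds, however, are rare. For every tabular CMDP, every policy class, and all but a $\rho$-fraction of thresholds, our algorithm **S**afe s**UR**rogate **E**xploration (SURE) attains $\tilde O(1/\rho)$ strong violation, $\tilde O(\sqrt T/\rho)$ strong regret, and last-iterate rate $\tilde O(1/(\rho\sqrt t))$ whenever the problem is feasible. The bounds are polynomial in the size of the CMDP and independent of the size of the class. The regret and violation bounds are optimal in $T$ and $\rho$ up to logarithms. For deterministic history-dependent policies and a fixed number of constraints, SURE runs in polynomial time.

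## 1 Introduction

A CMDP asks an agent to maximize expected reward while keeping other expected signals above given thresholds (Altman, 1999). When the model is unknown, the constraints also matter during learning. The strong metrics of Efroni et al. (2020) therefore add up only the positive part of each episode's error, so that a cautious episode cannot repay a harmful one.

Zuo, Wang and He (2026) describe a trilemma among near-constant strong violation, sublinear strong regret and last-iterate convergence. Their algorithm FlexDOME addresses it with a decaying safety margin, and they report $\tilde O(1)$ violation with $\tilde O(T^{5/6})$ regret. The margin is affordable because the optimal policy can be mixed with a strictly feasible one.

Mixing is itself a form of cancellation. A controller that tosses a coin between an overdose and an underdose can have zero strong violation, whereas one that alternates between them has linear strong violation. Chen et al. (2022) raise this objection for bandits. To remove the discrepancy, one must charge the policy that is actually executed. This leads to the following question:

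> *Can near-constant strong violation, sublinear strong regret and last-iterate convergence coexist when policies cannot be mixed?*

We show that the answer is no at worst-case thresholds and yes at almost every threshold, with polynomial bounds for any class of policies.

It does not suffice to observe that a typical threshold differs from every policy's value. Deterministic policies can have values spaced $2^{-H}$ apart even with one state and two actions, so that argument gives exponential bounds. Nor does it suffice that the optimal value is Lipschitz at the threshold (Section 5). The learner must also be able to *explore* the optimal policy safely.

Our analysis replaces mixtures by *safe surrogates*. For each state–action pair and each dyadic probability, consider the best reward of a feasible policy that visits the pair with at least that probability. This is a monotone function of the threshold. A weighted sum of these functions has total variation $O(SAH)$, regardless of the policy class, so at most thresholds none of them falls steeply. At such a threshold, whatever a borderline policy visits is also visited by a strictly feasible policy of almost the same reward. That surrogate may be too uncertain to certify. We then pass to its own surrogate, and show that the resulting chain terminates with geometrically summable losses.

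**Related Work.** Müller et al. (2024) and Kitamura et al. (2024) obtain last-iterate convergence with polynomially growing strong violation. Zero or constant violation with $\tilde O(\sqrt T)$ regret is obtained by Liu et al. (2021), Stradi et al. (2025) and Zuo and Stradi (2026). All three use mixtures with a strictly feasible policy. Zhou (2026) removes strict feasibility in linear CMDPs, with $\tilde O(\sqrt T)$ violation. Lu et al. (2026) motivate last-iterate guarantees by the danger of sampling from a mixture, but their final policies are still stochastic.

Without mixing, Chen et al. (2022) prove gap-dependent logarithmic bounds and gap-free $\tilde O(\sqrt{KT})$ bounds for $K$ arms. Treating policies as arms makes these exponential. Amani et al. (2021) execute deterministic policies under a star-convexity assumption, which plays the role of mixing. Montenegro et al. (2025) learn deterministic policies through stochastic exploration. McMahan (2024, 2025) gives approximate planning algorithms for deterministic policies in known models, and we adapt that approach for our implementation.

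Excluding a small set of inputs is the viewpoint of smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2006). Our covering step is the classical proof of the Hardy–Littlewood maximal inequality. We also borrow truncated confidence widths from Kaufmann et al. (2021), and the ratio of regret to uncertainty from information-directed sampling (Russo and Van Roy, 2014; Kirschner and Krause, 2018). Our last-iterate guarantee is uniform over episodes, in the sense of Liu et al. (2024).

| Algorithm | Regret | Strong violation | Last-iterate rate | No mixing | Thresholds |
|---|---|---|---|---|---|
| Chen et al. (bandits) | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | ✗ | ✓ | feasible |
| CV-OPS (Stradi et al.) | $\tilde O(\sqrt T)$, weak | $\tilde O(1)$ | ✗ | ✗ | strictly feasible |
| FlexDOME | $\tilde O(T^{5/6})$ | $\tilde O(1)$ | ✓ (known model) | ✗ | strictly feasible |
| **SURE** | $\tilde O(\sqrt T/\rho)$ | $\tilde O(1/\rho)$ | ✓ | ✓ | feasible, outside a $\rho$-fraction |

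*Table 1. Gap-free guarantees, with the size of the problem suppressed. Regret is strong unless marked.*

## 2 Preliminaries

**Notation.** We write $[y]_+=\max\{y,0\}$ and $\mathbf 1=(1,\dots,1)$. The symbol $\tilde O$ hides polylogarithmic factors in $S,A,H,m,1/\delta$ and in the variables displayed inside it. In our results, a bound that does not display $T$ is independent of $T$.

**Constrained Markov decision process.** There are $S$ states, $A$ actions, a horizon $H$, a fixed initial state $s_1$ and $m\ge1$ constraints. Let $\mathcal X$ be the set of triples $x=(h,s,a)$, and let $n=|\mathcal X|=SAH$. Each visit to $x$ produces an independent sample consisting of a next state with law $p(\cdot\mid x)$ and signals in $[0,1]$ with means $r(x),d_1(x),\dots,d_m(x)$. All of these laws are unknown.

The threshold vector $\alpha\in[0,H]^m$ may also be unknown, as in Zuo, Wang and He (2026). We use one independent sample in $[0,H]^m$ with mean $\alpha$ per episode. Known thresholds are a special case.

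**Value and objective functions.** A policy maps each history $(s_1,a_1,\dots,s_h)$ to a distribution over actions. The learner is given an *arbitrary* set $\Pi$ of policies. Examples include the set $\Pi_{\rm det}$ of all deterministic policies, deterministic Markov policies, and decision trees of bounded depth.

Let $q^\pi(x)$ be the probability that $\pi$ visits $x$, and let $V_f^\pi=\sum_xq^\pi(x)f(x)$. Define the normalized reward, slack and gap by
$$v(\pi)=\frac{V_r^\pi}H,\qquad \sigma(\pi)=\min_i\frac{V_{d_i}^\pi-\alpha_i}H,\qquad \Delta(\pi)=v^\star-v(\pi),$$
where $v^\star=\sup\{v(\pi):\pi\in\Pi,\ \sigma(\pi)\ge0\}$.

**Training protocol.** In episode $t$ the learner executes some $\pi_t\in\Pi$. Its strong regret and strong violation are
$$\mathcal R_T(r)=H\sum_{t=1}^T[\Delta(\pi_t)]_+,\qquad \mathcal R_T(d)=H\sum_{t=1}^T[-\sigma(\pi_t)]_+ .$$
The worst constraint is charged in each episode. If the learner draws $\pi_t$ at random, it is charged for the realized policy. Our standing assumption is feasibility.

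**Assumption 2.1.** Some $\pi\in\Pi$ has $\sigma(\pi)\ge0$.

## 3 SURE

### 3.1 Safety Margins without Mixing

The following property isolates what a learner needs from mixing.

**Definition 3.1 (Regular threshold).** Let $\kappa\ge1$. The threshold $\alpha$ is *$\kappa$-regular* if the following holds. Whenever $\pi\in\Pi$, $x\in\mathcal X$ and $u>0$ satisfy
$$q:=q^\pi(x)>0,\qquad \sigma(\pi)\ge-u,\qquad \kappa u\log_2^2(2/q)\le1,$$
there is a surrogate $\pi'\in\Pi$ with
$$\sigma(\pi')\ge u,\qquad q^{\pi'}(x)\ge q/2,\qquad v(\pi')\ge v(\pi)-\kappa u\log_2^2(2/q).$$

The surrogate may depend on $x$ and need not resemble $\pi$ in any other way. To absorb the logarithm, let
$$\phi(y)=y\log_2^2(2^8n/y),\qquad 0<y\le1 .$$
The function $\phi$ is increasing and $\phi(y)/y$ is decreasing. For $y,z\in(0,1]$ and $c\ge1$,
$$\phi(y)\ge64y,\qquad \phi(y/2)\le\tfrac23\phi(y),\qquad y\le cz\ \Longrightarrow\ \phi(y)\le c\,\phi(z).\tag{1}$$

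### 3.2 Estimates

Let $N_t(x)$ count the visits to $x$ before episode $t$. Let $\hat v_t$ and $\hat\sigma_t$ be the reward and slack computed from the empirical transitions, signals and thresholds. Quantities with no samples receive arbitrary admissible values. Set
$$B=\ln\frac{12mn2^S}{\delta},\qquad b(N)=\min\left\{1,\ 2\sqrt{\frac{B\ln(e(N+1))}{N+1}}\right\},\qquad b_t(x)=b(N_t(x)).$$
The function $b$ is nonincreasing, and $b(0)=1$.

For a history $\tau$ that ends in state $s$ at step $h$, write $x_a=(h,s,a)$ and define
$$w_t^\pi(\tau)=\sum_a\pi(a\mid\tau)\min\Big\{1,\ b_t(x_a)+\sum_{s'}p(s'\mid x_a)\,w_t^\pi(\tau,a,s')\Big\},\tag{2}$$
with value zero after step $H$. The *width* of $\pi$ is $w_t(\pi)=w_t^\pi(s_1)$. The learner uses the empirical width $\hat w_t(\pi)$, defined by (2) with the empirical kernel $\hat p$ in place of $p$.

SURE works with a finite *net* $\mathcal N_t\subseteq\Pi$. This means that every $\pi\in\Pi$ has a representative $\pi^\circ\in\mathcal N_t$ whose values of $\hat v_t,\hat\sigma_t,\hat w_t$ each differ from those of $\pi$ by at most $\eta_t=1/(2\sqrt t)$. Nets exist because these values are bounded.

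### 3.3 Learning Algorithm

The inputs are $\delta\in(0,1)$ and $\bar\kappa\ge0$. Episodes are grouped into phases $k=0,1,\dots$ of lengths $T_k$, where
$$D=BnH,\qquad \epsilon_k=2^{-k},\qquad Z_k=\frac{640^2n^2D}{\epsilon_k^2},\qquad T_k=\lceil2Z_k\ln Z_k\rceil,\qquad \Lambda_k=100\bar\kappa\,\phi(\epsilon_k).$$

**Algorithm 1 (SURE).** In episode $t$ of phase $k$:

1. Build $\mathcal N_t$ and compute
$$U_t=\max\{\hat v_t(\pi)+2\hat w_t(\pi):\ \pi\in\mathcal N_t,\ \hat\sigma_t(\pi)\ge-4\hat w_t(\pi)\}.$$
2. Form the *candidates* $\mathcal C_t=\{\pi\in\mathcal N_t:\hat\sigma_t(\pi)\ge-90\hat w_t(\pi)\}$ and give each the *price*
$$c_t(\pi)=\begin{cases}\min\{1,\ U_t-\hat v_t(\pi)+\hat w_t(\pi)\}&\text{if }\hat\sigma_t(\pi)\ge2\hat w_t(\pi),\\ 1&\text{otherwise.}\end{cases}$$
3. If the *window* $\{\pi\in\mathcal C_t:c_t(\pi)\le\Lambda_k\}$ is nonempty, execute a member with the largest $\hat w_t$.
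4. Otherwise, execute a candidate that minimizes $c_t(\pi)/\phi(\hat w_t(\pi))$.

If the set in Step 1 is empty, SURE executes any policy in $\Pi$. This does not happen on the success event defined below.

Each policy thus has its own safety margin $2\hat w_t(\pi)$, and a policy that misses its margin receives the highest possible price. The window is needed only for the last-iterate rate.

**Proposition 3.2 (Computation).** For $\Pi=\Pi_{\rm det}$, episode $t$ of SURE can be implemented with $A(2SHt)^{O(m)}$ arithmetic operations.

Exact planning over $\Pi_{\rm det}$ contains the knapsack problem, so tolerance to approximation matters here. The proof is in Appendix D.

## 4 Theoretical Analysis

### 4.1 Strong Regret Bounds

**Theorem 4.1 (Most thresholds are regular).** Fix any model $(p,r,d)$, any class $\Pi$ and any $\kappa\ge1$. The thresholds that are not $\kappa$-regular lie in a set whose volume is at most a fraction $80mn/\kappa$ of $[0,H]^m$. On each line $\{\alpha+s\mathbf 1:s\in\mathbb R\}$, they correspond to a set of $s$ of outer measure at most $80nH/\kappa$.

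**Theorem 4.2 (Strong regret and violation).** Let $\alpha$ be feasible and $\kappa$-regular. Run SURE with any $\bar\kappa\ge0$, and put $\kappa_+=\kappa+\bar\kappa$. With probability at least $1-\delta$, simultaneously for all $T$,
$$\mathcal R_T(r)=\tilde O\big(\kappa_+S^2A^{3/2}H^3\sqrt T\big),\qquad \mathcal R_T(d)=\tilde O\big(\kappa_+S^3A^2H^4\big).$$
On the same event, only finitely many $\pi_t$ are infeasible, and $v(\pi_t)\to v^\star$.

With $\bar\kappa=0$, SURE needs no knowledge of $\kappa$ or $T$. By Theorem 4.1, these conclusions then hold at almost every feasible threshold.

### 4.2 Last-Iterate Convergence

**Theorem 4.3 (Last-iterate convergence).** Let $\alpha$ be feasible and $\bar\kappa$-regular, where $\bar\kappa\ge1$ is the input of SURE. On the event of Theorem 4.2, every episode satisfies
$$H[\Delta(\pi_t)]_+=\tilde O\big(\bar\kappa S^2A^{3/2}H^3/\sqrt t\big).$$
Moreover, $\sigma(\pi_t)\ge0$ for all $t\ge t_0$, where $t_0=\tilde O(\bar\kappa^2S^4A^3H^4)$.

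Substituting $\kappa=\bar\kappa=80mn/\rho$ answers our question.

**Corollary 4.4.** For every model, every class $\Pi$ and every $\rho\in(0,1)$, there is an exceptional set of thresholds of relative volume at most $\rho$, independent of $T$ and $\delta$. At every feasible threshold outside it, with probability at least $1-\delta$, for all $T$ and $t$,
$$\mathcal R_T(r)=\tilde O\Big(\frac{mS^3A^{5/2}H^4\sqrt T}{\rho}\Big),\qquad \mathcal R_T(d)=\tilde O\Big(\frac{mS^4A^3H^5}{\rho}\Big),\qquad H[\Delta(\pi_t)]_+=\tilde O\Big(\frac{mS^3A^{5/2}H^4}{\rho\sqrt t}\Big).$$
Every policy executed after episode $\tilde O(m^2S^6A^5H^6/\rho^2)$ is feasible.

**Remark 4.5 (Randomized policies).** Let $\Pi$ consist of all Markov policies, whose vectors $q^\pi$ form a convex set (Altman, 1999). Suppose that $\sigma(\pi^0)\ge\Xi/H>0$ for some $\pi^0$. Then $\alpha$ is $\kappa$-regular with $\kappa=4H/\Xi$. Indeed, mixing $\pi$ with weight $\gamma=\kappa u/2\le1/2$ on $\pi^0$ gives slack at least $-u+\gamma\Xi/H=u$. The mixture keeps at least half of $q^\pi(x)$ and loses at most $\gamma$ in $v$. In the setting of FlexDOME, Theorems 4.2 and 4.3 therefore apply at every strictly feasible threshold, with $\sqrt T$ in place of $T^{5/6}$.

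### 4.3 Analysis Sketch and Key Lemmas

We first record three statistical facts. We then use regularity to show that some candidate is always cheap relative to its width. Since the widths of executed policies shrink, this controls both regret and violation.

Appendix A constructs an event $\mathcal E$ of probability at least $1-\delta$ on which the next three lemmas hold for all episodes. The analysis of SURE takes place on $\mathcal E$.

**Lemma 4.6 (Widths).** For every policy $\pi$, with its argument suppressed:

- **(a)** $|\hat v_t-v|\le\min\{w_t,\hat w_t\}$ and $|\hat\sigma_t-\sigma|\le2\min\{w_t,\hat w_t\}$.
- **(b)** $w_t/2\le\hat w_t\le2w_t$, and both widths lie in $[t^{-1/2},1]$.
- **(c)** $\max_xq^\pi(x)b_t(x)\le w_t\le\sum_xq^\pi(x)b_t(x)$. Moreover, $w_1=1$ and $w_t$ is nonincreasing in $t$.

**Lemma 4.7 (Counting).** Any set of $j\ge1$ episodes contains one with $w_t(\pi_t)\le20\sqrt{D\ln(ej)/j}$. The sum of $w_t(\pi_t)$ over the set is at most $40\sqrt{Dj\ln(ej)}$.

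**Lemma 4.8 (Prices).**

- **(a)** $U_t\ge v^\star$. A maximizer $\pi^U$ in Step 1 satisfies $\sigma(\pi^U)\ge-10w_t(\pi^U)$ and $U_t\le v(\pi^U)+5w_t(\pi^U)$.
- **(b)** Every candidate satisfies $\Delta(\pi)\le c_t(\pi)$ and $\sigma(\pi)\ge-182w_t(\pi)$. If $c_t(\pi)<1$, then $\pi$ is feasible.
- **(c)** If $\pi\in\Pi$ and $\sigma(\pi)\ge-20w_t(\pi)$, then $\pi^\circ\in\mathcal C_t$ and $\hat w_t(\pi^\circ)\ge w_t(\pi)/4$. If $\sigma(\pi)\ge10w_t(\pi)$, then also $c_t(\pi^\circ)\le U_t-v(\pi)+4w_t(\pi)$.

Regularity enters only through the following lemma.

**Lemma 4.9 (Exchange).** Let $\alpha$ be $\kappa$-regular, and let $\epsilon\in(0,1]$ satisfy $20\kappa\phi(\epsilon)\le1$. If $\pi\in\Pi$ has $\sigma(\pi)\ge-20\epsilon$ and $w_t(\pi)\ge\epsilon/2$, then some $\pi'\in\Pi$ satisfies
$$\sigma(\pi')\ge20\epsilon,\qquad w_t(\pi')\ge\frac{w_t(\pi)}{2n},\qquad v(\pi')\ge v(\pi)-20\kappa\phi(\epsilon).$$

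*Proof.* By Lemma 4.6(c), some $x$ has $q^\pi(x)b_t(x)\ge w_t(\pi)/n$. Hence $q^\pi(x)\ge\epsilon/(2n)$, and so $\epsilon\log_2^2(2/q^\pi(x))\le\phi(\epsilon)$. Apply Definition 3.1 with $u=20\epsilon$. The surrogate satisfies $w_t(\pi')\ge q^{\pi'}(x)b_t(x)\ge w_t(\pi)/(2n)$. ∎

**Lemma 4.10 (A cheap candidate exists).** If $\alpha$ is $\kappa$-regular, then in every episode some candidate $\pi$ has $c_t(\pi)\le500n\kappa\,\phi(\hat w_t(\pi))$.

*Proof.* We build a chain $\mu_0=\pi^U,\mu_1,\dots$ with widths $z_i=w_t(\mu_i)$, maintaining $\sigma(\mu_i)\ge-10z_i$. This holds for $i=0$ by Lemma 4.8(a).

If $20\kappa\phi(z_i)>1$, then Lemma 4.8(c) and (1) show that $\mu_i^\circ$ is a candidate with
$$c_t(\mu_i^\circ)\le1<80\kappa\,\phi(\hat w_t(\mu_i^\circ)),$$
and we are done. Otherwise, apply Lemma 4.9 to $\mu_i$ with $\epsilon=z_i$, and call the result $\mu_{i+1}$. It is feasible, so the invariant persists. Continue if $z_{i+1}>2z_i$. Widths lie in $(0,1]$, so the process terminates.

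It remains to treat termination with $z_{i+1}\le2z_i$. In this case $\sigma(\mu_{i+1})\ge20z_i\ge10z_{i+1}$. Each earlier width is less than half the next, so (1) gives $\sum_{l\le i}\phi(z_l)\le3\phi(z_i)$. By Lemma 4.8(a,c),
$$c_t(\mu_{i+1}^\circ)\le5z_0+20\kappa\sum_{l\le i}\phi(z_l)+4z_{i+1}\le13z_i+60\kappa\phi(z_i)\le61\kappa\phi(z_i).$$
Finally, $z_i\le2nz_{i+1}\le8n\,\hat w_t(\mu_{i+1}^\circ)$. By (1), the price is at most $488n\kappa\,\phi(\hat w_t(\mu_{i+1}^\circ))$. ∎

### 4.4 Proof of the Main Theorems

**Proof of Theorem 4.1.** For $x\in\mathcal X$, an integer $j\ge1$ and $z\in\mathbb R^m$, let
$$F_{x,j}(z)=\sup\{v(\pi):\ \pi\in\Pi,\ q^\pi(x)\ge2^{-j},\ V_{d_i}^\pi/H\ge z_i\text{ for all }i\},$$
with value $-1$ if the set is empty. Put
$$G(z)=\sum_{x\in\mathcal X}\sum_{j\ge1}j^{-2}F_{x,j}(z).$$
Each $F_{x,j}$ is coordinatewise nonincreasing, and $|G|\le2n$. Define
$$E=\{z:\ G(z-u\mathbf 1)-G(z+u\mathbf 1)\ge\kappa u/2\ \text{ for some }u=2^l,\ l\in\mathbb Z\}.$$

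*Thresholds outside $E$ are regular.* Let $z=\alpha/H\notin E$, and take $\pi,x,u,q$ as in Definition 3.1. Rounding $u$ up to a power of two gives $G(z-u\mathbf 1)-G(z+u\mathbf 1)<\kappa u$. Every summand of this difference is nonnegative.

Choose $j\ge1$ with $2^{-j}<q\le2^{1-j}$, so that $j\le\log_2(2/q)$. Since $\pi$ belongs to the set defining $F_{x,j}(z-u\mathbf 1)$,
$$F_{x,j}(z+u\mathbf 1)>F_{x,j}(z-u\mathbf 1)-j^2\kappa u\ge v(\pi)-\kappa u\log_2^2(2/q)\ge-1 .$$
The set defining the left side is therefore nonempty. It contains a policy whose reward exceeds $v(\pi)-\kappa u\log_2^2(2/q)$. This policy has slack at least $u$ and visits $x$ with probability at least $2^{-j}\ge q/2$, as required.

*The set $E$ is small.* Fix $y\in\mathbb R^m$ and let $g(s)=G(y+s\mathbf 1)$. This function is nonincreasing, with total drop at most $4n$. Each $s$ with $y+s\mathbf 1\in E$ is the center of an interval $[s-u,s+u]$ across which $g$ drops by at least $\kappa u/2$. In particular, $u\le8n/\kappa$.

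Vitali's covering lemma states that a family of intervals of bounded length has a countable disjoint subfamily whose fivefold dilations cover its union. The radii $u_i$ of this subfamily satisfy $\sum_i\kappa u_i/2\le4n$. The values of $s$ in question therefore have measure at most $10\sum_iu_i\le80n/\kappa$. Rescaling by $H$ proves the claim about lines.

Coordinatewise monotone functions are Lebesgue measurable, so $E$ is measurable. Every point of $[0,1]^m$ has the form $y+s\mathbf 1$ with $y$ in one of the $m$ faces $\{y_i=0\}$ of the cube. Each of these parametrizations has Jacobian of absolute value one. Fubini's theorem gives $\mathrm{vol}(E\cap[0,1]^m)\le80mn/\kappa$. ∎

**Proof of Theorem 4.2.** Let $t$ belong to phase $k$. The selection rule, Lemma 4.10, Lemma 4.6(b) and (1) give
$$c_t(\pi_t)\le\max\{\Lambda_k,\ 1000n\kappa\,\phi(w_t(\pi_t))\}.\tag{3}$$
Since $t\le\sum_{l\le k}T_l\le4Z_k\ln Z_k$, we have $Z_k\ge t/(4\ln(et))$. Hence $\epsilon_k\le1280n\sqrt{D\ln(et)/t}$, and (1) yields
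$$\Lambda_k\le128000\,\bar\kappa n\sqrt{D\ln(et)}\ \phi(t^{-1/2})=\tilde O\big(\bar\kappa n\sqrt{D/t}\big).\tag{4}$$

*Strong violation.* An infeasible $\pi_t$ has price one. By (3), either $\Lambda_k\ge1$ or $1000n\kappa\phi(w_t(\pi_t))\ge1$.

Let $j$ be either the index of an episode of the first kind, or the size of a finite nonempty set of episodes of the second kind. Use (4) in the first case, and Lemma 4.7 with (1) in the second. Both give
$$\sqrt j\le128000\,\kappa_+n\sqrt{D\ln(ej)}\ \log_2^2(2^8n\sqrt j).$$
This forces $j=\tilde O(\kappa_+^2n^2D)$. The entire run therefore has at most $J=\tilde O(\kappa_+^2n^2D)$ infeasible episodes. By Lemmas 4.8(b) and 4.7,
$$\mathcal R_T(d)\le182H\cdot40\sqrt{DJ\ln(eJ)}=\tilde O(\kappa_+HnD).$$

*Strong reward regret.* For $t\le T$ we have $w_t(\pi_t)\ge T^{-1/2}$, so $\phi(w_t(\pi_t))\le w_t(\pi_t)\log_2^2(2^8n\sqrt T)$. Summing (3) and using (4) with Lemmas 4.7 and 4.8(b) gives
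$$\mathcal R_T(r)=\tilde O(\kappa_+Hn\sqrt{DT}).$$
The stated bounds follow from $n=SAH$ and $D=\tilde O(S^2AH^2)$.

*Convergence.* Lemma 4.7 implies $w_t(\pi_t)\to0$, so the right side of (3) tends to zero. The policies are eventually feasible, and then $0\le\Delta(\pi_t)\le c_t(\pi_t)$. ∎

Theorem 4.3 is proved in Appendix B by showing that the window is never empty.

## 5 Lower Bounds

**Theorem 5.1.** Let $\Pi=\Pi_{\rm det}$ and $S=m=1$, and reveal the threshold exactly. Fix any learner, possibly randomized. In (a) and (b), let $A=2$, $0<\rho\le1/12$ and $T\ge\rho^{-2}$.

**(a)** For $H=1$, there are a model and a set of thresholds of outer measure at least $\rho$ at each of which, with probability at least $1/4$,
$$\mathcal R_T(d)\ge\frac1{172\rho}\qquad\text{or}\qquad\mathcal R_T(r)\ge\frac T2 .$$
At all of these thresholds, some policy has slack at least $1/3$.

**(b)** For $H=\lceil\log_2(64\rho\sqrt T)\rceil$, there are a model and a set of feasible thresholds of outer measure at least $\rho$ at each of which, with probability at least $1/4$,
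$$\mathcal R_T(d)\ge\frac{\sqrt T}{64}\qquad\text{or}\qquad\mathcal R_T(r)\ge\frac{\sqrt T}{256\rho}.$$

**(c)** Let $H=1$, $A=3$, $\alpha=1/2$ and $f(t)\to0$. There is a model, containing a policy of slack $1/2$, in which
$$\mathbb P\big(\max\{\Delta(\pi_t),-\sigma(\pi_t)\}\le f(t)\text{ for all }t\big)<0.9 .$$

The proof is in Appendix C. Part (a) with $\rho=T^{-1/2}$ and part (c) show that the exceptional set cannot be removed, even with a constant Slater gap. Parts (a) and (b) show that the factors $1/\rho$ and $\sqrt T/\rho$ in Corollary 4.4 are optimal up to logarithms.

**Remark 5.2.** Lower the risky reward in the construction for (a) from $1$ to $\rho$. The optimal value is then $1$-Lipschitz at each threshold used. The same proof gives violation at least $1/(172\rho)$ or regret at least $\rho T/2$. Thus a Lipschitz optimal value cannot replace Definition 3.1.

## 6 Conclusion

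Without mixing, the trilemma is a real obstruction at worst-case thresholds. Outside a small set of thresholds, every policy class contains the surrogates needed for safe exploration, and all three guarantees hold with polynomial bounds. We have not optimized the powers of $S$, $A$, $H$ and $m$. We also leave open whether the last-iterate rate can be attained without $\bar\kappa$ as an input.

## Appendix A. Preparation Lemmas

**Success event.** Consider the empirical means of the signals at each $x$, of the indicators of all subsets of next states at each $x$, and of the threshold samples divided by $H$. These are $n(m+1+2^S)+m\le3mn2^S$ statistics with values in $[0,1]$. Apply Hoeffding's inequality and take a union bound over the statistics and all sample sizes $N\ge1$. With probability at least $1-\delta/2$, every error is at most
$$\sqrt{\frac{B+\ln(N(N+1))}{2N}}\le\sqrt{\frac{B\ln(e(N+1))}{N+1}},$$
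where we used $B\ge2$. Whenever $b(N)<1$, the signal errors, the total variation error of the kernel and the normalized threshold errors are thus at most $b(N)/2$.

Next, let $Y_t\in[0,H]$ be the sum of $b_t$ along the trajectory of episode $t$. Its conditional mean given earlier episodes is $\bar Y_t=\sum_xq^{\pi_t}(x)b_t(x)$. For $\theta\in\{1,\frac12,\frac14,\dots\}$, let $I_t^\theta$ be the indicator of $w_t(\pi_t)\ge\theta$. It is determined before episode $t$.

Any random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Hence $\exp\big(\sum_{t\le T}I_t^\theta(\bar Y_t/2-Y_t)/H\big)$ is a supermartingale. Apply Ville's inequality with failure probability $\theta\delta/4$ for each $\theta$. With probability at least $1-\delta/2$, for all $\theta$ and $T$,
$$\sum_{t\le T}I_t^\theta\bar Y_t\le2\sum_{t\le T}I_t^\theta Y_t+2H\ln\frac4{\theta\delta}.\tag{5}$$
Let $\mathcal E$ be the intersection of these two events.

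**Proof of Lemma 4.6.** We begin with (c). Dropping the truncation in (2) gives the upper bound. The truncated term is at least $b_t(x_a)$, and also at least the expected width at the next history, because both are at most one. Hence $w_t(\pi)$ is at least the expected bonus at any single step, which gives the lower bound. The remaining claims follow from $b(0)=1$ and the monotonicity of $b$.

For (b), both widths are at least $\min_xb_t(x)\ge b(t-1)\ge t^{-1/2}$. Write $w',\hat w'$ for the widths at the next histories, and suppose inductively that $\hat w'\le2w'$. Since $\hat w'\in[0,1]$, we have $\hat p\cdot\hat w'\le b_t(x)+p\cdot\hat w'$. Therefore
$$\min\{1,b_t(x)+\hat p\cdot\hat w'\}\le\min\{1,2b_t(x)+2p\cdot w'\}\le2\min\{1,b_t(x)+p\cdot w'\}.$$
Averaging over actions gives $\hat w_t\le2w_t$. Exchanging the kernels gives $w_t\le2\hat w_t$.

For (a), fix a signal $f$. Let $V',\hat V'\in[0,1]$ be its true and empirical continuation values, divided by $H$. The normalized error of an action value is at most one. If $b_t(x)<1$, it is also at most
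$$|\hat f(x)-f(x)|+|(\hat p-p)\cdot\hat V'|+p\cdot|\hat V'-V'|\le b_t(x)+p\cdot|\hat V'-V'|.$$
Backward induction bounds the value error by $w_t$. Exchanging the two models bounds it by $\hat w_t$. The normalized threshold error is at most $b(t-1)\le\min\{w_t,\hat w_t\}$, which gives the bound on the slack. ∎

**Proof of Lemma 4.7.** Let $\theta$ be the largest power of two not exceeding the smallest width in the set. That width is less than $2\theta$. Put $z=D\ln(ej)/j$. The first claim is immediate if $z\ge1$ or $\theta<j^{-1/2}$, so assume otherwise.

Let $T$ be the last episode of the set, and let $M=\sum_{t\le T}I_t^\theta\ge j$. Suppose that $x$ is visited $M_x$ times in these $M$ episodes. Then $\sum_xM_x=HM$, and the Cauchy–Schwarz inequality gives
$$\sum_{t\le T}I_t^\theta Y_t\le\sum_x\sum_{N=0}^{M_x-1}b(N)\le4\sqrt{B\ln(eM)}\sum_x\sqrt{M_x}\le4\sqrt{DM\ln(eM)}.$$
By Lemma 4.6(c), the left side of (5) is at least $M\theta$. Also, $\ln(4/(\theta\delta))\le B\ln(ej)$. Dividing (5) by $M$ and using that $\ln(eM)/M$ is nonincreasing, we obtain $\theta\le8\sqrt z+2z\le10\sqrt z$. This proves the first claim.

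It follows that the $i$-th largest width in the set is at most $20\sqrt{D\ln(ei)/i}$. Summing over $i\le j$ proves the second claim. ∎

**Proof of Lemma 4.8.** By Lemma 4.6(b), $\eta_t$ is at most half of any true or empirical width.

(a) Let $\pi\in\Pi$ be feasible. Since $\hat w_t(\pi)\le\frac32\hat w_t(\pi^\circ)$, Lemma 4.6(a) gives
$$\hat\sigma_t(\pi^\circ)\ge-2\hat w_t(\pi)-\eta_t\ge-4\hat w_t(\pi^\circ),\qquad v(\pi)\le\hat v_t(\pi^\circ)+2\hat w_t(\pi^\circ).$$
The set in Step 1 is therefore nonempty, and $U_t\ge v^\star$. At $\pi^U$ we have $\sigma\ge-4\hat w_t-2w_t\ge-10w_t$ and $U_t\le v+w_t+2\hat w_t\le v+5w_t$.

(b) A candidate has $\sigma\ge-90\hat w_t-2w_t\ge-182w_t$. If its price is below one, then $\sigma\ge\hat\sigma_t-2\hat w_t\ge0$ and $\Delta\le U_t-\hat v_t+\hat w_t=c_t$. If its price is one, use $\Delta\le1$.

(c) Write $w=w_t(\pi)$. Lemma 4.6 and the net property give
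$$\tfrac14w\le\hat w_t(\pi^\circ)\le\tfrac52w,\qquad \hat v_t(\pi^\circ)\ge v(\pi)-\tfrac32w,\qquad \hat\sigma_t(\pi^\circ)\ge\sigma(\pi)-\tfrac52w .$$
If $\sigma(\pi)\ge-20w$, then $\hat\sigma_t(\pi^\circ)\ge-\frac{45}2w\ge-90\hat w_t(\pi^\circ)$. If $\sigma(\pi)\ge10w$, then $\hat\sigma_t(\pi^\circ)\ge2\hat w_t(\pi^\circ)$, so the price is at most $U_t-v(\pi)+4w$. ∎

## Appendix B. Last-Iterate Convergence

**Proof of Theorem 4.3.** Put $g_k=\Lambda_k/5=20\bar\kappa\phi(\epsilon_k)$. By (1), $g_k\ge1280\epsilon_k$ and $g_{k+1}\le\frac23g_k$. Define
$$\mathcal G_k=\{\pi\in\Pi:\ \sigma(\pi)\ge-20\epsilon_k,\ \Delta(\pi)\le3g_k\}.$$
We prove the following statement by induction on $k$.

> $(\mathrm I_k)$ From the first episode of phase $k$ onward, $w_t(\pi)\le\epsilon_k$ for every $\pi\in\mathcal G_k$.

Statement $(\mathrm I_0)$ holds because widths are at most one. Assume $(\mathrm I_0),\dots,(\mathrm I_k)$, and fix an episode $t$ of phase $k$. We claim that:

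- **(i)** the window is nonempty;
- **(ii)** if some $\pi\in\mathcal G_{k+1}$ has $w_t(\pi)>\epsilon_{k+1}$, then the window contains a policy with $\hat w_t>\epsilon_k/(16n)$.

*Case $\Lambda_k\ge1$.* The window is all of $\mathcal C_t$, which contains $\pi^U$. A policy $\pi$ as in (ii) has $\sigma(\pi)\ge-20w_t(\pi)$. By Lemma 4.8(c), its representative is a candidate with $\hat w_t>\epsilon_k/8$.

*Case $\Lambda_k<1$.* We first show that $w_t(\pi^U)\le\epsilon_k$. Otherwise $\epsilon_l<w_t(\pi^U)\le2\epsilon_l$ for some $1\le l\le k$. Lemma 4.8(a) then gives $\sigma(\pi^U)\ge-20\epsilon_l$ and $\Delta(\pi^U)\le10\epsilon_l$. Thus $\pi^U\in\mathcal G_l$, contradicting $(\mathrm I_l)$.

Call $\mu\in\Pi$ *interior* if $\sigma(\mu)\ge20\epsilon_k$ and $\Delta(\mu)\le3g_k$. Since $g_k<1$, we may apply Lemma 4.9 to $\pi^U$ with $\epsilon=\epsilon_k$, using the initial width $w_1\equiv1$. This gives $\mu_0$ with $\sigma(\mu_0)\ge20\epsilon_k$ and $v(\mu_0)\ge v(\pi^U)-g_k$. Hence
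$$v^\star\le U_t\le v(\mu_0)+g_k+5\epsilon_k\le v^\star+g_k+5\epsilon_k .$$
In particular, $\mu_0$ is interior.

Every interior $\mu$ belongs to $\mathcal G_k$, so $w_t(\mu)\le\epsilon_k$. Lemma 4.8(c) now gives
$$c_t(\mu^\circ)\le(U_t-v^\star)+\Delta(\mu)+4\epsilon_k\le4g_k+9\epsilon_k\le\Lambda_k .$$
The representative of every interior policy is therefore in the window. This proves (i).

For $\pi$ as in (ii), apply Lemma 4.9 with $\epsilon=\epsilon_k$ and the current width $w_t$. The resulting policy $\mu$ satisfies
$$\sigma(\mu)\ge20\epsilon_k,\qquad \Delta(\mu)\le3g_{k+1}+g_k\le3g_k,\qquad w_t(\mu)>\frac{\epsilon_k}{4n}.$$
It is interior, and its representative has $\hat w_t>\epsilon_k/(16n)$. This proves (ii).

*Completing the induction.* Suppose that $(\mathrm I_{k+1})$ fails. Widths are nonincreasing, so the hypothesis of (ii) holds in every episode of phase $k$. SURE executes the member of the window with the largest empirical width. By Lemma 4.6(b), $w_t(\pi_t)>\epsilon_k/(32n)$ in all $T_k$ episodes of the phase.

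However, $T_k/\ln(eT_k)\ge Z_k$. Lemma 4.7 therefore gives an episode of the phase with
$$w_t(\pi_t)\le20\sqrt{D/Z_k}=\frac{\epsilon_k}{32n},$$
a contradiction.

Thus (i) holds in every episode, and $\Delta(\pi_t)\le c_t(\pi_t)\le\Lambda_k$. Equation (4) gives the stated rate. It also gives $\Lambda_k<1$ for all $t\ge t_0=\tilde O(\bar\kappa^2n^2D)$. In these episodes $\pi_t$ is feasible by Lemma 4.8(b). ∎

## Appendix C. Proofs of the Lower Bounds

Parts (a) and (b) use the standard two-model argument. For Bernoulli means $y,y'\in[\frac14,\frac34]$, the KL divergence is at most $\frac{16}3(y-y')^2$. Suppose that an event $E$ is determined by the learner's randomness and by samples whose laws in two models $M_+,M_-$ have divergence at most $1/2$. Pinsker's inequality then gives
$$\mathbb P_-(E)+\mathbb P_+(E^c)\ge\tfrac12 .\tag{6}$$
If (6) holds on a set of thresholds of measure at least $2\rho$, then one of its two terms is at least $1/4$ on a set of outer measure at least $\rho$.

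**(a)** Action 0 has reward 0 and constraint signal 1. The risky action 1 has reward 1 and a Bernoulli constraint signal with mean $\frac12\pm2\rho$ in $M_\pm$. Take $\alpha\in[\frac12-\rho,\frac12+\rho]$.

Let $N=\lceil1/(172\rho^2)\rceil$, and let $E$ be the event that action 1 is used at least $N$ times by episode $T$. This event depends only on the learner's randomness and the first $N-1$ samples of action 1. Their divergence is at most $86\rho^2(N-1)\le1/2$, so (6) applies.

In $M_-$, the event $E$ implies violation at least $N\rho\ge1/(172\rho)$. In $M_+$, action 1 is feasible, so $E^c$ implies regret at least $T-N+1\ge T/2$. ∎

**(b)** Put $\epsilon=1/(32\sqrt T)$, so that $2\rho\le\epsilon2^H<4\rho\le1/3$. At step $h$, action $a\in\{0,1\}$ gives reward $a2^{-h}$ and constraint signal $(1-a)2^{-h}$. At step 1, add to the constraint signal one half of a Bernoulli variable with mean $\frac12\pm4\epsilon$ in $M_\pm$.

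A deterministic policy corresponds to a grid point $y=\sum_ha_h2^{-h}$, and
$$V_r=y,\qquad V_d=\tfrac54-2^{-H}-y\pm2\epsilon .$$
For each nonzero grid point $y_0$, take all thresholds within $\epsilon$ of $\frac54-2^{-H}-y_0$. Since $2^{-H}>3\epsilon$, these intervals are disjoint, and $y=0$ is feasible in both models. The total length of the intervals is $2\epsilon(2^H-1)\ge2\rho$.

Let $E$ be the event that at least $T/2$ of the first $T$ episodes use $y\ge y_0$. The total divergence is at most $\frac{16}3(8\epsilon)^2T=\frac13$, so (6) applies.

In $M_-$, each such episode violates the constraint by at least $\epsilon$. Thus $E$ implies violation at least $\epsilon T/2=\sqrt T/64$. In $M_+$, the policy $y_0$ is feasible. Thus $E^c$ implies regret at least $2^{-H}T/2\ge\sqrt T/(256\rho)$. ∎

**(c)** We may assume that $f$ is nonincreasing. Suppose that the displayed event has probability at least $0.9$ in every model.

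In model $M(\epsilon,\gamma)$, action 0 has reward 1 and a Bernoulli constraint signal with mean $\frac12-\epsilon$. Actions $+$ and $-$ have constraint signal 1 and Bernoulli rewards with means $\frac12+\gamma$ and $\frac12-\gamma$. Draw each action's samples in advance, and make the following choices in order:

1. Choose $t_0$ with $f(t_0)<1/2$.
2. Choose $\gamma>0$ so small that, under both $\gamma$ and $-\gamma$, the joint law of the first $t_0$ samples of actions $\pm$ is within total variation $0.05$ of its law under $\gamma=0$.
3. Choose $t_1\ge t_0$ with $f(t_1)<2\gamma$.
4. Choose $\epsilon>0$ so small that the law of the first $t_1$ samples of action 0 is within $0.05$ of its law under $\epsilon=0$.

Let $\tau$ be the first episode from $t_0$ onward that does not use action 0, and let $a_\tau$ be the action chosen in it. In $M(0,0)$, the guarantee forces $\tau=\infty$. Hence $\mathbb P(\tau>t_1)\ge0.8$ in both models $M(\epsilon,\pm\gamma)$.

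In these two models action 0 is infeasible, so the guarantee forces $\tau<\infty$. If also $\tau>t_1$, it forces $a_\tau$ to be the better of the two safe actions. The event $\{\tau<\infty,\ a_\tau=+\}$ therefore has probability at least $0.7$ in $M(\epsilon,\gamma)$ and at most $0.3$ in $M(\epsilon,-\gamma)$.

This event depends only on the learner's randomness, the samples of action 0, and the first $t_0$ samples of actions $\pm$. Its two probabilities can therefore differ by at most $0.1$, a contradiction. ∎

## Appendix D. Computing the Net

**Proof of Proposition 3.2.** Associate with each deterministic continuation policy from $(h,s)$ a vector in $[0,1]^{m+2}$. It consists of the $m+1$ empirical values divided by $H$, followed by the empirical width. Set $\gamma=\eta_t/(H(S+1))$.

To *prune* a list of vectors, keep one entry from each occupied cell of a grid of side $\gamma$. A pruned list has at most $L=(1+1/\gamma)^{m+2}$ entries. Every deleted vector is within $\gamma$ of a retained one in the maximum norm.

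We build a list for each $(h,s)$, working backward from the zero vector at step $H+1$. A deterministic continuation consists of an action and a separate choice of continuation for each next state. For each action, process the next states one at a time. At state $s'$, add $\hat p(s'\mid h,s,a)$ times each entry of the list for $(h+1,s')$ to each current partial sum, and prune. After the last state, add the normalized immediate signals and the bonus, and truncate the last coordinate at one. Finally, merge the lists of all actions and prune again. Each entry stores pointers to the choices that produced it, so it represents an actual deterministic policy.

Averaging, translation and truncation do not increase distances in the maximum norm. Each step of the horizon therefore adds at most $(S+1)\gamma$ to the approximation error, and the error at $(1,s_1)$ is at most $\eta_t$. The empirical slack is $1$-Lipschitz in this norm, so the final list is a net.

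The construction uses $O(mS^2AHL^2)=A(2SHt)^{O(m)}$ arithmetic operations. The remaining steps of SURE are scans of the list. ∎
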